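# The Limit Sets of Affine Invariant Descent Trajectories for Linearly Constrained Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized central paths of Qian, Liao, Sun, and Zhu converge on smooth convex programs for which the classical central path does not. They give up affine invariance by attaching a fixed Euclidean term to the free variables. We determine how much of this extra structure is necessary. Our objectives are the coercive $C^\infty$ convex functions whose Hessian is positive definite wherever the gradient is nonzero. We consider all locally Lipschitz, affine invariant ordinary differential equation (ODE) systems that decrease such objectives monotonically to the optimal value. A system may use finitely many derivatives of the objective at the current point, finitely many auxiliary scalars, and $m$ auxiliary vectors. Let $d$ be the dimension of the feasible set, $\ell$ the dimension of its lineality space, and $m^*=\min\{\ell,d-1\}$. We show that (i) if $m<m^*$, then for every such system and every interior starting point there is an objective for which the limit set of the trajectory contains a ball of dimension $m^*-m$, and (ii) for every $m\le m^*$, a variant of the generalized central paths keeps each limit set in an affine subspace of that dimension. Thus $m^*$ vectors are necessary and sufficient for convergence on all these objectives.

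**Key words.** continuous trajectory, convex programming, central path, affine invariance, Borsuk–Ulam theorem

**AMS subject classifications.** 90C25, 90C51, 37N40, 55M20

## 1. Introduction

This paper concerns continuous trajectories for the problem

$$
\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_i\ge 0,\ i=1,\dots,k,
$$

where $x\in\mathbb R^n$, $0\le k\le n$, and $f$ is smooth and convex. We suppose that some feasible point has $x_1,\dots,x_k>0$, and that the affine space $\{Ax=b\}$ has dimension $d\ge1$. We identify this space with $\mathbb R^d$. From now on $x\in\mathbb R^d$, and the constrained coordinates are affine functions $c_1,\dots,c_k$ of $x$. Put

$$
\mathcal P^{+}=\{x\mid c_i(x)\ge0,\ 1\le i\le k\},\qquad \mathcal P^{++}=\{x\mid c_i(x)>0,\ 1\le i\le k\},
$$

$$
L=\{e\in\mathbb R^d\mid \nabla c_i^Te=0,\ 1\le i\le k\},\qquad \ell=\dim L,\qquad m^*=\min\{\ell,d-1\}.
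$$

The logarithmic central path is unaffected by a rescaling of the constrained variables or an affine change of the free ones. However, Gilbert, Gonzaga, and Karas [10] found a $C^\infty$ convex function on a half-plane for which it has no limit. Qian, Liao, Sun, and Zhu [16] responded with the generalized central paths, which in our coordinates solve

$$
\Big[t\nabla^2f(x)+\gamma_1\sum_{i=1}^k\frac{\nabla c_i\nabla c_i^T}{c_i(x)^{2\gamma_2}}+\gamma_1\sum_{j=1}^{n-k}w_jw_j^T\Big]\frac{dx}{dt}=-\nabla f(x). \tag{1}
$$

Here $\gamma_1>0$, $\frac12\le\gamma_2<1$, and $w_1,\dots,w_{n-k}$ are the gradients of the free coordinates. They proved that if $f\in C^3$ and (P) has a solution, then every trajectory starting in $\mathcal P^{++}$ decreases $f$ and converges to a solution. The vectors $w_j$ come from the coordinate system and not from the geometry of (P). We ask whether a better ODE system, perhaps one using higher derivatives, could converge with fewer such vectors or with none.

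For linear programming, the geometry and the limits of interior trajectories were studied by Bayer and Lagarias [3] and by Adler and Monteiro [1]. For convex $f$ and $k=n$, the central path converges under strict complementarity [12], analyticity [13], or a constant kernel condition on the Hessian [9]. General barriers were treated by Iusem, Svaiter, and da Cruz Neto [11]. The closest negative results are those of [10] and of Bolte and Pauwels [5]. For each finite order of smoothness, the latter authors constructed a planar convex function, with positive definite Hessian off its minimizers, on which Newton's flow does not converge. They also constructed a barrier on a square with a nonconvergent central path.

These examples are aimed at specific trajectories, and they do not exclude other invariant systems. Third derivatives, for instance, yield further covariant directions, such as the affine normal [6, 15]. Lower bounds on memory are known in the oracle complexity of convex optimization (see [4]), but they count bits and queries and do not concern the convergence of a trajectory.

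We study all ODE systems of the form

$$
\frac{dZ}{dt}=F\big(t,Z,J^rf(x)\big),\qquad Z=(x,v_1,\dots,v_{m'},w_1,\dots,w_{m''},s),\qquad x(t_0)=x^0\in\mathcal P^{++}, \tag{2}
$$

where $J^rf=(f,\nabla f,\dots,\nabla^rf)$ and $s\in\mathbb R^N$. The integers $r$ and $N$ are arbitrary. The $v_i\in\mathbb R^d$ represent directions and the $w_j\in\mathbb R^d$ represent linear forms. We call both kinds *reference vectors* and write $m=m'+m''$.

The map $F$ is locally Lipschitz on an open set on which $x\in\mathcal P^{++}$, and it may depend on the constraints in any way. The initial values of $v_i$, $w_j$, and $s$ are arbitrary functions of $x^0$ and $J^rf(x^0)$. These functions need not be continuous or invariant. A system (2) together with its initialization is called a *method*. We write $[t_0,\beta)$ for the maximal existence interval. The *limit set* $\Omega(f,x^0)$ is the set of accumulation points of $x(t)$ as $t\uparrow\beta$.

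Let $G$ be the group of affine bijections $R$ of $\mathbb R^d$ such that each $c_i\circ R$ is a positive multiple of $c_i$. With $R'$ denoting the linear part, put

$$
RZ=\big(Rx,\ (R'v_i)_i,\ (R'^{-T}w_j)_j,\ s\big).
$$

The method is *invariant* if, for every $R\in G$, the curve $RZ(t)$ solves the differential equation for $f\circ R^{-1}$ on any interval on which $Z(t)$ solves it for $f$.

Newton's flow and the differential equation of the logarithmic central path are invariant with $m=0$. System (1) is invariant with $m=n-k$: regard the $w_j$ as constant reference vectors, carry $s_i=c_i(x)$ by the equations $\dot s_i=s_i\nabla c_i^T\dot x/c_i(x)$, and write $c_i^{-2\gamma_2}=s_i^{2-2\gamma_2}/c_i^2$. In fact any system in $x$ and $s$ becomes invariant once it stores its coordinate frame, which takes $d+1$ vectors. So $m$ measures how much of a frame the method uses.

Let $\mathcal F$ be the class of coercive $C^\infty$ convex functions on $\mathbb R^d$ such that $\nabla^2f(x)\succ0$ whenever $\nabla f(x)\ne0$. The last condition rules out failures caused merely by a singular Hessian. A *descent method* is one for which, for every $f\in\mathcal F$ and every nonoptimal $x^0\in\mathcal P^{++}$, the solution is defined and $f(x(t))$ is nonincreasing and tends to the optimal value as $t\uparrow\beta$.

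Our main result is that, among invariant descent methods with $m\le m^*$ reference vectors, the smallest possible worst-case dimension of $\Omega(f,x^0)$ over $f\in\mathcal F$ is exactly $m^*-m$. In particular, if $d\ge2$ and $\mathcal P^+$ contains a line, then no invariant descent method without reference vectors converges on all of $\mathcal F$. If there are no equality constraints and $k\ge1$, then the number $n-k$ in (1) cannot be reduced by any such method.

To prove the lower bound, we build the objective in stages while following the trajectory, in the manner of a resisting oracle [14]. Symmetry confines the trajectory to the bottom of a valley, which we then bend. A general method can detect the bend and leave the valley. The Borsuk–Ulam theorem provides a bend after which the method is again in a symmetric state, and which yields a displacement of a prescribed size. A related use of that theorem, for lower bounds on continuous approximation schemes, appears in [8].

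We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{C^j}$ for the supremum norm of the derivatives of order at most $j$. Balls are closed and have positive radius. For a ball $B$, $\lambda B$ is the concentric ball with $\lambda$ times the radius.

Section 2 sets up the stages and their symmetry properties. Section 3 proves the lower bound. Section 4 gives the matching methods and returns to the examples of [5, 10]. Section 5 discusses the scope of the results.

## 2. Properties of invariant trajectories

The following assumptions are in force in sections 2 and 3, where $x^0\in\mathcal P^{++}$ is fixed.

**Assumption 1.** System (2) is an invariant descent method.

**Assumption 2.** The integer $q=m^*-m$ is positive.

Fix a convex function $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta'>0$ on $(1,\infty)$. An affine change of coordinates transports (2) to another invariant descent method, so we may choose convenient coordinates.

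**Lemma 3.** *After a translation, a dilation, and an orthogonal change of coordinates, we can write $x=(u,y)\in\mathbb R^q\times\mathbb R^{d-q}$ so that the following hold.*

(i) *$\|x^0\|=12$ and $\{x\mid\|x\|\le12\}\subset\mathcal P^{++}$.*

(ii) *$\mathbb R^q\times\{0\}\subset L$ and $d-q\ge m+1$.*

(iii) *For the objective $f_0(x)=\zeta(\|x\|^2/100)$, the point $x^0$ and all initial reference vectors have zero $u$-component.*

*Proof.* Choose the origin different from $x^0$, but so close to it that the ball about the origin through $x^0$ lies in $\mathcal P^{++}$. If $\ell<d$, choose it so that also $x^0\perp L$. A dilation gives (i).

Initialize the method on $f_0$, and consider the vectors of $L$ that are orthogonal to $x^0$ and to the $m$ initial reference vectors. They form a space of dimension at least $\ell-m$ if $\ell<d$, and at least $d-1-m$ if $\ell=d$. In both cases this number is $q$. Take a $q$-dimensional subspace of it as the $u$-space. This orthogonal change leaves $f_0$ unchanged. Finally, $q\le d-1-m$ gives $d-q\ge m+1$. □

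For an affine map $\xi:\mathbb R^{d-q}\to\mathbb R^q$ and an orthogonal $q\times q$ matrix $O$, define

$$
R_{\xi,O}(u,y)=\big(\xi(y)+O(u-\xi(y)),\ y\big).
$$

This map moves points parallel to $L$, so it belongs to $G$. The graph of $\xi$ will be the bottom of the valley.

Let $\Delta_\xi(Z)$ be the $q\times(m+1)$ matrix with columns

$$
u-\xi(y),\qquad v_i^u-\xi'v_i^y\quad(1\le i\le m'),\qquad w_j^u\quad(1\le j\le m''),
$$

where superscripts denote components and $\xi'$ is the linear part of $\xi$. This matrix measures the asymmetry of the state.

**Lemma 4.** *The map $R_{\xi,O}$ leaves $y$ and each $v_i^y$ unchanged, and $\Delta_\xi(R_{\xi,O}Z)=O\Delta_\xi(Z)$. Moreover, $R_{\xi,O}Z=Z$ if and only if $O\Delta_\xi(Z)=\Delta_\xi(Z)$.*

*Proof.* In the coordinates $(u-\xi(y),y)$, the map is the orthogonal matrix $\operatorname{diag}(O,I)$, so it acts in the same way on points, directions, and linear forms. In these coordinates the first components of $x$, $v_i$, and $w_j$ are the columns of $\Delta_\xi(Z)$. □

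Let $K=\{u\in\mathbb R^q\mid\|u\|\le6\}$.

**Definition 5.** A *stage* $(f,T,\xi,B)$ consists of a function $f\in\mathcal F$, a time $T$ in the existence interval of its solution $Z(t)$, an affine map $\xi$, and a ball $B\subset\mathbb R^{d-q}$, such that:

- (S1) $f\ge f_0$, $f=f_0$ near $x^0$, and $f=0$ on $K\times\frac14B$.
- (S2) The *level* $a=f(x(T))$ is positive, and $f(u,y)\le a$ implies $y\in\operatorname{int}B$.
- (S3) $\|\xi\|\le2$ on $B$.
- (S4) On $K\times B$, $f$ agrees with a function $\psi:\mathbb R^d\to\mathbb R$ satisfying $\psi\circ R_{\xi,O}=\psi$ for all orthogonal $O$.
- (S5) $\Delta_\xi(Z(T))=0$.

A stage $(\hat f,\hat T,\hat\xi,\hat B)$ of level $\hat a$ is a *successor* of this stage if $\hat T>T$, $\hat B\subset\frac14B$, $\hat a\le a/2$, and

$$
\hat f\ge f\ \text{ on }\mathbb R^d,\qquad \hat f=f\ \text{ on }\{f\ge a/2\}. \tag{3}
$$

By (S1) and Lemma 3(i), the zeros of $f$ lie in $\mathcal P^{++}$ and the optimal value is $0$. A successor of a successor is a successor. If $B_0$ is the ball of radius $16$ about $0$, then $(f_0,t_0,0,B_0)$ is a stage. Indeed, $\|x\|^2\le52$ on $K\times\frac14B_0$, and the remaining conditions follow from Lemma 3.

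Suppose that $\hat f\in\mathcal F$ satisfies (3), and let $\hat Z$ be its solution. Then

$$
\hat Z=Z\ \text{ on }[t_0,T],\qquad \hat y(t)\in\operatorname{int}B\ \text{ for }t\ge T. \tag{4}
$$

The first assertion holds because $f\ge a$ on $x([t_0,T])$, so that $\hat f=f$ near this arc. The second follows from (S2), since $f(\hat x(t))\le\hat f(\hat x(t))\le a$ for $t\ge T$.

We now define candidates for a successor. Fix a stage $(f,T,\xi,B)$ of level $a$, and a ball $\hat B\subset\frac14B$ with center $p$ and radius $\rho$. Let $\Xi$ be the compact set of affine maps $\mu:\mathbb R^{d-q}\to\mathbb R^q$ with $\|\mu\|\le2$ on $\hat B$. Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,a/4]$ and to $0$ on $[a/2,\infty)$. For $\eta>0$ and $\mu\in\Xi$, put

$$
Q_\mu(u,y)=\frac{\|u-\mu(y)\|^2}{100}+\frac{4\|y-p\|^2}{\rho^2},\qquad f_\mu=f+\eta\,\chi(f)\,\zeta(Q_\mu). \tag{5}
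$$

Let $Z_\mu$ be the solution of (2) for $f_\mu$. For each $\eta$, fix a continuous, strictly increasing function $\omega:\mathbb R\to(0,\eta\zeta(4))$.

**Lemma 6.** *For every sufficiently small $\eta>0$, the following hold for all $\mu\in\Xi$.*

(i) *The function $f_\mu$ belongs to $\mathcal F$ and satisfies (3).*

(ii) *The equation $f_\mu(x_\mu(t))=\omega(t)$ has a unique solution $t=\tau(\mu)$. It satisfies $\tau(\mu)>T$ and is continuous in $\mu$.*

(iii) *If $\Delta_\mu(Z_\mu(\tau(\mu)))=0$, then $(f_\mu,\tau(\mu),\mu,\hat B)$ is a successor of $(f,T,\xi,B)$.*

*Proof.* We take $\eta\zeta(4)\le a/4$.

(i) Property (3), smoothness, and coercivity are clear. On the open set $\{f<a/4\}$,

$$
\nabla^2f_\mu=\nabla^2f+\eta\zeta'(Q_\mu)\nabla^2Q_\mu+\eta\zeta''(Q_\mu)\nabla Q_\mu\nabla Q_\mu^T\succeq0 .
$$

This matrix is positive definite if $f>0$ or $Q_\mu>1$, that is, wherever $f_\mu>0$. On the compact set $\{a/4\le f\le a/2\}$, the matrix $\nabla^2f$ is uniformly positive definite. Hence so is $\nabla^2f_\mu$ for small $\eta$, uniformly in $\mu\in\Xi$. Elsewhere $f_\mu=f$. Thus $f_\mu\in\mathcal F$.

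(ii) On $K\times\frac14\hat B$ we have $f=0$ and $Q_\mu\le\frac{64}{100}+\frac14<1$. So $f_\mu$ vanishes there, and its optimal value is $0$. By Assumption 1 and (4), the function $f_\mu(x_\mu(t))-\omega(t)$ is strictly decreasing, positive at $T$, and eventually negative. It therefore has a unique zero $\tau(\mu)>T$.

Let $t_1<\tau(\mu)<t_2$ lie in the existence interval. All the $Z_\mu$ have the same initial state. By continuous dependence on parameters, the solutions for nearby parameters exist up to $t_2$ and give the same signs at $t_1$ and $t_2$. Hence $\tau$ is continuous.

(iii) Condition (S1) follows from (3) and the proof of (ii). Conditions (S3) and (S5) are assumed. On $K\times\hat B$ we have $f_\mu=\eta\zeta(Q_\mu)$, which gives (S4). The new level is $\hat a=\omega(\tau(\mu))$, so $0<\hat a<\eta\zeta(4)\le a/4$. If $f_\mu(u,y)\le\hat a$, then $\chi(f(u,y))=1$, and therefore $Q_\mu(u,y)<4$. This implies $\|y-p\|<\rho$, which proves (S2). □

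The functions $\chi(f)\zeta(Q_\mu)$ have a common compact support and are bounded in each $C^j$, uniformly in $\mu$. So, for any prescribed $j$, a successor obtained from (5) can be chosen with $\|\hat f-f\|_{C^j}$ as small as we wish. We express this by saying that there are *arbitrarily close* successors.

The next lemma is the only place where invariance is used.

**Lemma 7.** *In the setting of Lemma 6, let $\mu\in\Xi$, and let $O$ be orthogonal with $\tilde\mu=\xi+O(\mu-\xi)\in\Xi$. Suppose that $\|u_\mu(t)-\xi(y_\mu(t))\|<4$ on $[T,t_1]$. Then $Z_{\tilde\mu}$ exists on $[T,t_1]$, and on this interval*

$$
Z_{\tilde\mu}(t)=R_{\xi,O}Z_\mu(t),\qquad f_{\tilde\mu}(x_{\tilde\mu}(t))=f_\mu(x_\mu(t)).
$$

*Proof.* Write $R=R_{\xi,O}$. By (4) and (S3), both $x_\mu(t)$ and $Rx_\mu(t)$ lie in the interior of $K\times B$ for $t\in[T,t_1]$. On $K\times B$ we may replace $f$ by $\psi$ in (5). Since $\psi\circ R=\psi$ and $Q_{\tilde\mu}\circ R=Q_\mu$, it follows that $f_\mu\circ R^{-1}=f_{\tilde\mu}$ near the arc $Rx_\mu([T,t_1])$.

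By invariance, $RZ_\mu$ solves the differential equation for $f_\mu\circ R^{-1}$ on $[T,t_1]$. It therefore also solves the equation for $f_{\tilde\mu}$. By (4), (S5), and Lemma 4, we have $RZ_\mu(T)=Z(T)=Z_{\tilde\mu}(T)$. Uniqueness completes the proof. □

As a first consequence, we can lead the trajectory along the present valley into any smaller ball.

**Lemma 8.** *Let $(f,T,\xi,B)$ be a stage and $\hat B\subset\frac14B$ a ball. For the family (5) with small $\eta$, we have $\Delta_\xi(Z_\xi(t))=0$ for all $t\ge T$ in the existence interval. Hence there are arbitrarily close successors of the form $(\hat f,\hat T,\xi,\hat B)$.*

*Proof.* Apply Lemma 7 with $\mu=\xi$ and $O=-I$. By Lemma 4, $\Delta_\xi(Z_\xi)=0$ on every interval $[T,t_1]$ on which $\|u_\xi-\xi(y_\xi)\|<4$. In particular, this norm vanishes on every such interval. It is continuous and zero at $T$, so it never reaches $4$. Now apply Lemma 6(iii). □

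## 3. Dimension of the limit set

In this section we move the valley itself. We use the following form of the Borsuk–Ulam theorem.

**Lemma 9** (see [7, section 4]). *Let $U$ be a bounded open subset of $\mathbb R^j$ with $0\in U=-U$, and let $i<j$. Then every continuous odd map from $\partial U$ to $\mathbb R^i$ has a zero.*

Lemma 7 says nothing about a trajectory that strays far from the valley. We therefore choose $U$ according to the behavior of the method, so that a large excursion puts the parameter on $\partial U$.

**Lemma 10.** *Let $\varepsilon>0$, and let $(f,T,\xi,B)$ be a stage with $\|\xi\|\le2-\varepsilon$ on $B$. Let $e\in\mathbb R^q$ be a unit vector and $\hat B=\frac14B$. Then there are arbitrarily close successors $(\hat f,\hat T,\xi+\theta e,\hat B)$, where $\theta$ is a real affine function with $|\theta|\le\varepsilon$ on $\hat B$, for which at least one of the following holds:*

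(a) *on $[T,\hat T]$, the function $\hat u(t)-\xi(\hat y(t))$ takes every value $\lambda e$ with $0\le\lambda\le3$;*

(b) *$\theta(p')\ge\varepsilon/8$ for some $p'\in\frac18\hat B$.*

*Proof.* Use the family (5), with $\eta$ as small as desired. Let $\Theta$ be the space of real affine functions on $\mathbb R^{d-q}$, with norm $\|\theta\|_*=\max_{\hat B}|\theta|$. By Lemma 3(ii),

$$
\dim\Theta=d-q+1\ge m+2. \tag{6}
$$

If $\|\theta\|_*\le\varepsilon$, then $\xi+\theta e\in\Xi$. Write $Z^\theta$ and $\tau^\theta$ for the corresponding solution and time, and define

$$
\nu(\theta)=\max\Big\{\frac{\|\theta\|_*}{\varepsilon},\ \frac13\max_{T\le t\le\tau^\theta}\big\|u^\theta(t)-\xi(y^\theta(t))\big\|\Big\}.
$$

The function $\nu$ is continuous by Lemma 6(ii) and continuous dependence. Lemma 8 gives $\nu(0)=0$.

Suppose that $\nu(\theta)\le1$, so that Lemma 7 applies on $[T,\tau^\theta]$. First take $O=2ee^T-I$, whose fixed vectors are the multiples of $e$. Then $R_{\xi,O}Z^\theta=Z^\theta$, and Lemma 4 shows that

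$$
\text{every column of }\Delta_\xi(Z^\theta(t))\text{ is a multiple of }e,\qquad T\le t\le\tau^\theta. \tag{7}
$$

Next take $O=-I$. By Lemma 7, the objective values along $Z^{\theta}$ and $Z^{-\theta}$ agree, so they meet $\omega$ at the same time. Thus

$$
Z^{-\theta}=R_{\xi,-I}Z^\theta\ \text{ on }[T,\tau^\theta],\qquad \tau^{-\theta}=\tau^\theta,\qquad \nu(-\theta)=\nu(\theta). \tag{8}
$$

It follows that $U=\{\theta\mid\|\theta\|_*<\varepsilon,\ \nu(\theta)<1\}$ is a bounded, open, symmetric neighborhood of $0$, and that $\nu=1$ on $\partial U$. Define a continuous map $\Psi:\partial U\to\mathbb R^{m+1}$ by

$$
\Psi(\theta)=e^T\Delta_{\xi+\theta e}\big(Z^\theta(\tau^\theta)\big).
$$

For every state $Z$ we have

$$
\Delta_{\xi+\theta e}(Z)=\Delta_\xi(Z)-e\,\big(\theta(y),\ \theta'v_1^y,\dots,\theta'v_{m'}^y,\ 0,\dots,0\big). \tag{9}
$$

By (8), (9), and Lemma 4, the map $\Psi$ is odd. By (6) and Lemma 9, it vanishes at a pair $\pm\theta\in\partial U$. By (7) and (9), all columns of $\Delta_{\xi+\theta e}(Z^\theta(\tau^\theta))$ are multiples of $e$, so this whole matrix vanishes. The same holds for $-\theta$. By Lemma 6(iii), both $\theta$ and $-\theta$ give successors.

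It remains to use $\nu(\theta)=1$. Suppose first that $\|u^\theta-\xi(y^\theta)\|$ reaches $3$ on $[T,\tau^\theta]$. By (7) and (8), we can choose the sign of $\theta$ so that $u^\theta-\xi(y^\theta)$ reaches $3e$. This function starts at $0$ and stays on the line $\mathbb Re$, so (a) holds.

Otherwise $\|\theta\|_*=|\theta(p)|+\rho\|\nabla\theta\|=\varepsilon$. The maximum of $|\theta|$ on $\frac18\hat B$ is then $|\theta(p)|+\frac\rho8\|\nabla\theta\|\ge\varepsilon/8$. So (b) holds for one of the two signs. □

Either alternative brings the trajectory toward a prescribed target.

**Lemma 11.** *Let $(f,T,\xi,B)$ be a stage with $\|\xi\|<2$ on $B$. Let $z\in\mathbb R^q$ satisfy $\|z\|\le1$, and let $\varepsilon>0$. Then there are arbitrarily close successors $(\hat f,\hat T,\hat\xi,\hat B)$ such that $\|\hat\xi\|<2$ on $\hat B$ and $\|\hat u(t)-z\|\le2\varepsilon$ for some $t\in[T,\hat T]$.*

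*Proof.* Decrease $\varepsilon$ so that $\varepsilon\le\frac14$ and $\|\xi\|\le2-4\varepsilon$ on $B$. Then also $\|z\|\le2-4\varepsilon$. Put $\delta=\varepsilon^2/48$. Call a stage *anchored* at $\alpha\in\mathbb R^q$ if its affine map stays within $\delta$ of $\alpha$ on its ball.

Lemma 8, applied with a small ball, gives a successor anchored at a point $\alpha_0$ with $\|\alpha_0\|\le2-4\varepsilon$. Suppose that we have reached a successor $(f_i,T_i,\xi_i,B_i)$ anchored at $\alpha_i$, where

$$
\|\alpha_i\|\le2-4\varepsilon+i\delta,\qquad \|\alpha_i-z\|\le3-\frac{i\varepsilon}{16}. \tag{10}
$$

(These indices are local to this proof.) The inequalities hold for $i=0$. The second one forces $i\le48/\varepsilon$. Hence $i\delta\le\varepsilon$ and $\|\xi_i\|\le2-2\varepsilon$ on $B_i$.

If $\|\alpha_i-z\|\le\varepsilon$, we stop. At time $T_i$ we have $u=\xi_i(y)$ and $y\in B_i$, by (S5) and (S2), so $\|u-z\|\le\varepsilon+\delta\le2\varepsilon$.

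Otherwise, apply Lemma 10 with $e=(z-\alpha_i)/\|z-\alpha_i\|$. The new affine map has norm at most $2-\varepsilon$ on the new ball.

In case (a) we stop. At some time we have $u=\xi_i(y)+z-\alpha_i$, and $y\in B_i$ by (4), so $\|u-z\|\le\delta$.

In case (b), apply Lemma 8 with a small ball about $p'$. This gives a successor anchored at

$$
\alpha_{i+1}=\xi_i(p')+\theta(p')e .
$$

Since $\varepsilon/8\le\theta(p')\le\varepsilon$, the point $\alpha_i+\theta(p')e$ lies on the segment from $\alpha_i$ to $z$, and is at least $\varepsilon/8$ closer to $z$ than $\alpha_i$ is. The point $\alpha_{i+1}$ is within $\delta\le\varepsilon/16$ of it. Thus (10) holds for $i+1$.

The process must stop with $i\le48/\varepsilon$. Each step can be made arbitrarily close, so the same is true of the final successor. □

We can now prove the lower bound.

**Theorem 12.** *Let (2) be an invariant descent method with $m<m^*$ reference vectors. For every $x^0\in\mathcal P^{++}$ there is an $f\in\mathcal F$, with $x^0$ nonoptimal, such that $\Omega(f,x^0)$ contains a ball of dimension $m^*-m$.*

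*Proof.* Let $z_1,z_2,\dots$ be a sequence in the unit ball of $\mathbb R^q$ that accumulates at every point of this ball. Start from the stage $(f_0,t_0,0,B_0)$ of section 2, and put $T_0=t_0$. Lemma 11 gives successive stages $(f_j,T_j,\xi_j,B_j)$, of levels $a_j$, with

$$
\|f_j-f_{j-1}\|_{C^j}\le2^{-j}.
$$

It also gives times $\sigma_j\in[T_{j-1},T_j]$ at which the $u$-component of the trajectory for $f_j$ is within $1/j$ of $z_j$. We have $a_j\to0$, and the nested balls $B_j$ shrink to a point $\bar y$.

The functions $f_j$ increase to a function $f$, and all their derivatives converge uniformly. So $f$ is $C^\infty$, convex, nonnegative, and coercive. By (3) and transitivity,

$$
f\ge f_j\ \text{ on }\mathbb R^d,\qquad f=f_j\ \text{ on }\{f_j\ge a_j/2\}. \tag{11}
$$

If $\nabla f(x)\ne0$, then $f(x)>0$, so $f_j(x)>a_j/2$ for large $j$. Then $f=f_j$ near $x$, and $\nabla^2f(x)\succ0$. Thus $f\in\mathcal F$. Since $f=f_0$ near $x^0$, the point $x^0$ is not optimal.

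Let $x(t)$ be the trajectory for $f$. By (11) and (4), it agrees with the trajectory for $f_j$ up to time $T_j$, and

$$
\|u(\sigma_j)-z_j\|\le1/j,\qquad y(\sigma_j)\in B_{j-1}.
$$

So $x(\sigma_j)$ accumulates at every point of $\{\|u\|\le1\}\times\{\bar y\}$. In particular, it does not converge. The nondecreasing sequence $\sigma_j$ must therefore tend to $\beta$, and the theorem follows. □

The proof uses only maps of determinant $\pm1$ that leave every constrained variable unchanged. Without reference vectors, even less invariance is enough to prevent convergence.

**Corollary 13.** *Let $d\ge2$ and $0\ne e\in L$. Suppose that a descent method with $m=0$ is invariant under the affine reflections that move points parallel to $e$. Then for every $x^0\in\mathcal P^{++}$ there is an $f\in\mathcal F$ such that $\Omega(f,x^0)$ contains a segment of positive length.*

*Proof.* Repeat the construction with $q=1$. In Lemma 3, choose the origin so that $x^0\perp e$, and take $\mathbb Re$ as the $u$-space. Each $R_{\xi,O}$ is then the identity or one of the stated reflections. □

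## 4. Convergence with the least number of reference vectors

We now show that Theorem 12 is sharp for every $m$. The methods are modifications of (1) with $\gamma_2=\frac12$. Their analysis follows the standard selection argument for regularized problems [2, 11].

Let $0\le m\le m^*$, $t_0>0$, and $g=\exp f$. Consider the system

$$
\begin{aligned}
&\Big[t\nabla^2g(x)+\sum_{i=1}^ks_i\frac{\nabla c_i\nabla c_i^T}{c_i(x)^2}+\sum_{j=1}^mw_jw_j^T\Big]\frac{dx}{dt}=-\nabla g(x),\\
&\frac{ds_i}{dt}=\frac{s_i}{c_i(x)}\nabla c_i^T\frac{dx}{dt},\qquad \frac{dw_j}{dt}=0,\qquad s_i(t_0)=1,
\end{aligned} \tag{12}
$$

on the open set where $x\in\mathcal P^{++}$ and the bracketed matrix is positive definite. It has the form (2) with $r=2$. Under $G$, each $\nabla c_i/c_i=\nabla\ln c_i$ transforms as a linear form, and so the bracketed matrix transforms as a quadratic form. Hence (12) is invariant.

Let $x^0\in\mathcal P^{++}$ be nonoptimal, so that $\nabla f(x^0)\ne0$. If $\ell<d$, initialize $w_1,\dots,w_m$ as linearly independent vectors of $L$. If $\ell=d$, take them linearly independent and orthogonal to $\nabla f(x^0)$. Put

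$$
L_1=\{e\in L\mid w_j^Te=0,\ 1\le j\le m\},\qquad L_0=\{e\in L_1\mid\nabla f(x^0)^Te=0\}.
$$

In both cases $\dim L_0\le m^*-m$. With $\phi(\lambda)=\lambda\ln\lambda-\lambda+1$ and $\phi(0)=1$, define on $\mathcal P^+$

$$
h(x)=\sum_{i=1}^k\phi\Big(\frac{c_i(x)}{c_i(x^0)}\Big)+\frac12\sum_{j=1}^m\big(w_j^T(x-x^0)\big)^2,\qquad
\Phi_t(x)=tg(x)+h(x)-t_0\nabla g(x^0)^Tx .
$$

The function $h$ is constant in the directions of $L_1$, and $\ker\nabla^2h=L_1$ on $\mathcal P^{++}$. Also $\nabla\Phi_{t_0}(x^0)=0$.

We treat two cases together:

- (A) $f\in\mathcal F$.
- (B) $m=m^*$, the function $f$ is convex on $\mathcal P^+$ and $C^3$ near $\mathcal P^+$, and (P) has a solution.

**Lemma 14.** *In cases* (A) *and* (B), *$x^0$ is the only minimizer of $\Phi_{t_0}$ on $\mathcal P^+$. If $t\ge t_0$, $x\in\mathcal P^{++}$, and $\nabla\Phi_t(x)=0$, then $\nabla f(x)\ne0$ and $\nabla^2\Phi_t(x)\succ0$.*

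*Proof.* Suppose that $\nabla\Phi_t(x)=0$ and $\nabla^2\Phi_t(x)e=0$. Since $\nabla^2g=g\,(\nabla^2f+\nabla f\nabla f^T)$, we obtain

$$
e\in L_1,\qquad \nabla^2f(x)e=0,\qquad \nabla f(x)^Te=0.
$$

The equation $\nabla\Phi_t(x)^Te=0$ now gives $\nabla f(x^0)^Te=0$, so $e\in L_0$. In case (B) this means $e=0$. In case (A) we have $e=0$ provided that $\nabla f(x)\neq0$.

In both cases, therefore, $\nabla^2\Phi_{t_0}(x^0)\succ0$. By convexity, $x^0$ is the only minimizer of $\Phi_{t_0}$. Finally, if $\nabla\Phi_t(x)=0$ and $\nabla f(x)=0$, then also $\nabla\Phi_{t_0}(x)=0$. This forces $x=x^0$, which contradicts $\nabla f(x^0)\ne0$. □

**Theorem 15.** *In cases* (A) *and* (B), *the solution of (12) exists on $[t_0,\infty)$, the trajectory $x(t)$ is bounded, and $f(x(t))$ decreases strictly to the optimal value. The limit set lies in an affine subspace of dimension at most $m^*-m$. In particular, if $m=m^*$, then $x(t)$ converges to a solution of* (P).

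*Proof.* The closed convex function $\Phi_{t_0}$ has a unique minimizer on $\mathcal P^+$, so its sublevel sets are compact. For $t\ge t_0$ we have $\Phi_t=\Phi_{t_0}+(t-t_0)g\ge\Phi_{t_0}$. Hence $\Phi_t$ has a minimizer $x(t)$.

At a point of $\mathcal P^+\setminus\mathcal P^{++}$, the derivative of $\Phi_t$ toward $x^0$ is $-\infty$, because $\phi'(0+)=-\infty$. So $x(t)\in\mathcal P^{++}$. By Lemma 14 and the implicit function theorem, $x(t)$ is unique and continuously differentiable. Differentiating $\nabla\Phi_t(x(t))=0$ shows that $x(t)$, together with $s_i(t)=c_i(x(t))/c_i(x^0)$, solves (12). Moreover,

$$
\frac{d}{dt}g(x(t))=-\nabla g^T\,(\nabla^2\Phi_t)^{-1}\nabla g<0 .
$$

Let $S$ be the optimal set of (P). For $x^*\in S$, the inequality $\Phi_t(x(t))\le\Phi_t(x^*)$ reads

$$
\Phi_{t_0}(x(t))+(t-t_0)\big(g(x(t))-g(x^*)\big)\le\Phi_{t_0}(x^*).
$$

It follows that $x(t)$ is bounded, that $g(x(t))\to g(x^*)$, and that every accumulation point minimizes $\Phi_{t_0}$ over $S$.

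Let $x'$ and $x''$ be two such minimizers. Both $g$ and $\Phi_{t_0}$ are constant on the segment between them. So $h$, and with it each of its convex summands, is affine on this segment. The strict convexity of $\phi$ and of the square gives $x'-x''\in L_1$. Then $h(x')=h(x'')$, and hence $\nabla g(x^0)^T(x'-x'')=0$. Thus $x'-x''\in L_0$. □

Theorems 12 and 15 together give the main result. Here the dimension of a set is that of its affine hull.

**Theorem 16.** *For $0\le m\le m^*$,*

$$
\min_{\text{methods}}\ \max_{f,\,x^0}\ \dim\Omega(f,x^0)=\min\{\ell,d-1\}-m,
$$

*where the minimum is over the invariant descent methods (2) with $m$ reference vectors, and the maximum is over $f\in\mathcal F$ and nonoptimal $x^0\in\mathcal P^{++}$. The least number of reference vectors with which such a method converges for all these $f$ and $x^0$ is $\min\{\ell,d-1\}$.*

We close this section with three special cases.

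*The half-plane of* [10]. Here $d=2$ and $m^*=1$. In [16], the failure of the central path on this domain is attributed to the absence of the free variable from the barrier. Corollary 13 confirms this explanation in a general form. Every descent method without reference vectors that is invariant under the affine reflections of the free variable has a nonconvergent trajectory, whether or not it comes from a barrier.

*No equality constraints and $1\le k<n$.* Here $m^*=n-k$, so system (1) uses the least possible number of reference vectors. Each vector removed adds one dimension to the worst limit set of the best invariant descent method. With equality constraints, $m^*$ may be smaller than $n-k$, and (12) attains the smaller number.

*No constraints.* Here $m^*=n-1$. Along Newton's flow $\dot x=-\nabla^2f(x)^{-1}\nabla f(x)$, the objective decreases and $\nabla f(x(t))=\exp(t_0-t)\nabla f(x^0)$. For $f\in\mathcal F$ the trajectory is therefore bounded, exists for all $t\ge t_0$, and is minimizing. So Newton's flow is an invariant descent method with $m=0$. By Theorem 12, for $n\ge2$ its limit set can contain a ball of dimension $n-1$ with a $C^\infty$ objective. This extends the planar example of [5], and the same conclusion holds for every invariant descent method without reference vectors.

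## 5. Concluding remarks

Within the class of invariant descent methods (2), convergence on all of $\mathcal F$ requires exactly $\min\{\ell,d-1\}$ reference vectors. Higher derivatives, explicit dependence on time, and auxiliary scalars cannot replace any of them. In this sense the Euclidean term of the generalized central paths is necessary.

The lower bound concerns feasible sets that contain a line, and the objective it constructs depends on the method and on the starting point. Its proof uses monotone descent and the continuous dependence of solutions on parameters. It therefore does not cover nonmonotone inertial systems or discrete algorithms. When $\ell=0$, system (12) converges with no reference vectors but carries $k$ scalars. We have not determined whether these scalars can also be removed.
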